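# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR SINGLE-INDEX MIXED MODELS, WITH A CORRECTED COVARIANCE

Claude

*Autonomous unpublished manuscript*

> We revisit the main theorem of Pang and Xue (2010), on the asymptotic normality of their index estimator in a single-index mixed model. The theorem is false as printed. Its covariance matrix is wrong, and its conditions do not ensure that a root-$n$ consistent solution exists. We give a counterexample to each point and prove a corrected theorem with the original smoothness, kernel, moment and bandwidth conditions. The design density must be regular wherever a residual is used, which is no additional assumption if the residuals are also trimmed. The proof writes the estimating function as one quadratic polynomial in the errors and controls it by second moments.

## 1 Introduction

This paper concerns the estimation of the unit vector $\beta_0\in R^p$ in the model
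$$
Y_{ij}=g(X_{ij}^T\beta_0)+e_{ij},\qquad e_{ij}=\alpha_i+\varepsilon_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,m. \tag{1.1}
$$
The link $g$ is unknown, $m$ is fixed, and the subjects are independent and identically distributed. The variables $\alpha_i$ and $\varepsilon_{ij}$ are centred, have positive variances $\sigma_\alpha^2$ and $\sigma_\varepsilon^2$, and are independent of each other and of the covariates. Write $Y_i$ and $e_i$ for the vectors of subject $i$, and $X_i$ for the matrix with rows $X_{ij}^T$. Put $V={\rm cov}(e_i)=\sigma_\alpha^2\mathbf 1\mathbf 1^T+\sigma_\varepsilon^2I$ and $U_{ij}=X_{ij}^T\beta_0$.

For independent observations, the basic limit theory is due to Härdle, Hall and Ichimura (1993) and Ichimura (1993). Wang et al. (2010) reported a smaller limiting variance for an estimating equation, but Li et al. (2011) corrected a lemma of that paper and withdrew the claim.

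For model (1.1), Pang and Xue (2010) combined pooled local linear smoothing with the estimating equations of Liang and Zeger (1986). Their main result, Theorem 3, gives a covariance of the form found by Wang et al. (2010). We refer throughout to the arXiv version, which contains no proofs, and we have not examined the text of Pang and Xue (2012). Lai, Wang and Lian (2011, Remark 2) state a covariance of the same form. The closest proofs known to us are theirs and that of Chen et al. (2015). Both concern a different equation, in which an estimate of $E(X_{ij}|U_{ij})$ is subtracted from $X_{ij}$. The former splits the equation into five sums, subdivides further, and relies on lemmas from other papers. The latter relies on supplementary lemmas.

Our contribution has three parts. First, we show that the printed theorem is false, and that a change of covariance alone cannot rescue it. Second, we obtain the correct limit for the same estimator, under a design condition that covers every residual in the equation. Third, we obtain it under the original design condition when the residuals are trimmed as well.

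The proof rests on the fact that each coordinate of the estimating sum equals $(HY)^TPY$, where the matrices $H$ and $P$ depend only on $\beta$ and the covariates. We bound these matrices by counting design points. One second-moment inequality then handles the errors, uniformly in $\beta$. The argument needs no uniform convergence rates for $\hat g$ or $\hat g'$, no differentiation of the smoother in $\beta$, no truncation of the errors and no chaining.

Several ingredients are known. Smoother matrices were used in this way by Speckman (1988) for partially linear models, and polynomial grids by Härdle, Hall and Ichimura (1993). The second-moment inequality is Nemirovski's (see Dümbgen et al., 2010), in its familiar martingale form (see Pinelis, 1994). The centring in our limit is an instance of the adjustment of Newey (1994). Related terms for clustered data occur in Lin and Carroll (2001) and Lai, Wang and Lian (2011).

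Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Estimation method

### 2.1 The estimating function

Suppose that $\beta_{0r}>0$. A unit vector $\beta$ near $\beta_0$ is a smooth function of $\beta^{(r)}$, the vector obtained by deleting its $r$th coordinate. Let $J_\beta=\partial\beta/\partial\beta^{(r)}$ and $J=J_{\beta_0}$.

For a kernel $K$ and bandwidth $h$, put $K_h(u)=K(u/h)/h$. The pair $(\hat g(u;\beta),\hat g'(u;\beta))$ is the minimizer in $(d_0,d_1)$ of
$$
\sum_{i,j}\{Y_{ij}-d_0-d_1(X_{ij}^T\beta-u)\}^2K_h(X_{ij}^T\beta-u).
$$
Let $\hat G_i(\beta)$ be the vector with entries $\hat g(X_{ij}^T\beta;\beta)$, and let $\hat\Delta_i(\beta)={\rm diag}_j\{\hat g'(X_{ij}^T\beta;\beta)\}$. The trimming weight $w$ is a step function with finitely many jumps and compact support ${\cal U}_w$, such as the indicator of an interval. Put $W_i(\beta)={\rm diag}_j\{w(X_{ij}^T\beta)\}$. The estimating function is
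$$
Q_n(\beta)=\frac1n\sum_{i=1}^nJ_\beta^TX_i^T\hat\Delta_i(\beta)\,\Omega_i(\beta)\{Y_i-\hat G_i(\beta)\}, \tag{2.1}
$$
with either
$$
\Omega_i=W_iV^{-1}\quad\text{(one-sided trimming)}\qquad\text{or}\qquad \Omega_i=W_iV^{-1}W_i\quad\text{(two-sided trimming)}.
$$
The first choice is that of Pang and Xue. Since $V^{-1}$ is not diagonal, it uses residuals at index values outside ${\cal U}_w$. We treat both choices together.

### 2.2 Local solutions

Pang and Xue seek a zero of $Q_n$ within distance of order $n^{-1/2}$ of $\beta_0$. Because $w$ jumps, an exact zero need not exist. We call a sequence of random unit vectors $\hat\beta$ a *local solution* if
$$
\hat\beta-\beta_0=O_P(n^{-1/2})\qquad\text{and}\qquad Q_n(\hat\beta)=o_P(n^{-1/2}). \tag{2.2}
$$
This includes every root-$n$ consistent exact zero.

## 3 Main Results

Let $f_j$ be the density of $U_{1j}$, and let $f=\sum_jf_j$. We use the following conditions.

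**(C1)** There is a compact set ${\cal U}\supset{\cal U}_w$ such that:

- (a) almost surely, for all $\beta$ in a fixed neighbourhood of $\beta_0$, the $k$th column of $\Omega_1(\beta)$ vanishes unless $X_{1k}^T\beta\in{\cal U}$;
- (b) $f$ is Lipschitz and bounded away from zero on a neighbourhood of ${\cal U}$;
- (c) for $j\ne k$, the density of $(U_{1j},U_{1k})$ is bounded on a neighbourhood of ${\cal U}_w\times{\cal U}$.

**(C2)** The derivatives $g'$ and $g''$ are bounded and continuous.

**(C3)** $K$ is a symmetric Lipschitz probability density with bounded support. After rescaling $h$, we take the support in $[-1,1]$. We write $\mu_2=\int s^2K(s)\,ds$.

**(C4)** $X_{ij}$, $\alpha_i$ and $\varepsilon_{ij}$ have finite fourth moments.

**(C5)** $nh^4\to0$ and $nh^3/\log(1/h)\to\infty$.

Condition (C1) may be replaced by a compact-support assumption of the customary kind.

**(C1′)** The $X_{ij}$ and the densities of the pairs $(U_{1j},U_{1k})$, $j\neq k$, are bounded. The function $f$ is Lipschitz and positive on a compact interval ${\cal U}$ and zero outside it. The set ${\cal U}_w$ lies in the interior of ${\cal U}$.

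Let $\Delta_i={\rm diag}_j\{g'(U_{ij})\}$ and $Z_i=\Omega_i(\beta_0)^T\Delta_iX_i$, with rows $Z_{ij}^T$. Define the pooled regression
$$
\bar Z(u)=\sum_jf_j(u)E(Z_{1j}|U_{1j}=u)\big/f(u),
$$
with $0/0=0$. Let $\tilde Z_i$ have rows $\{Z_{ij}-\bar Z(U_{ij})\}^T$, and put
$$
D=J^TE(\tilde Z_1^T\Delta_1X_1)J,\qquad \Sigma=J^TE(\tilde Z_1^TV\tilde Z_1)J.
$$

**(C6)** $D$ is nonsingular.

**Remark 1.** The conditions of Pang and Xue imply (C2)–(C5). They also assume that $E(X_{ij}|U_{ij}=u)$ is Lipschitz on ${\cal U}_w$, which we do not need. Their design condition asks, for $\beta$ near $\beta_0$, that the marginal and pair densities of the indices be continuously differentiable at the points of ${\cal U}_w$ and ${\cal U}_w^2$, with one marginal bounded below on ${\cal U}_w$. For two-sided trimming this gives (C1) with ${\cal U}={\cal U}_w$. For one-sided trimming (C1) asks for more, and Theorem 3(ii) shows that something more is necessary.

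Fix any $c>0$ and let ${\cal B}_n=\{\beta:\|\beta\|=1,\ \|\beta-\beta_0\|\le cn^{-1/2}\}$.

**Theorem 1.** *Assume (C1) or (C1′), and (C2)–(C5). Then, uniformly in $\beta\in{\cal B}_n$,*
$$
Q_n(\beta)=\frac1n\sum_{i=1}^nJ^T\tilde Z_i^Te_i-D(\beta^{(r)}-\beta_0^{(r)})+o_P(n^{-1/2}).
$$

The corrected limit theorem follows at once.

**Theorem 2.** *Assume in addition (C6). Then local solutions exist, and every local solution satisfies*
$$
\sqrt n(\hat\beta-\beta_0)\stackrel{d}{\longrightarrow}N\big(0,\ JD^{-1}\Sigma(D^{-1})^TJ^T\big).
$$

**Remark 2.** The proof uses the $V^{-1}$ in $\Omega_i$ only as a fixed matrix, and $Q_n$ is linear in that matrix. Both theorems therefore remain true when $V$ is replaced in (2.1) by a consistent estimator.

Let $\check X_1$ have rows $\{X_{1j}-E(X_{1j}|U_{1j})\}^T$, and let $W_1=W_1(\beta_0)$. The covariance asserted by Pang and Xue is $JB^{-1}AB^{-1}J^T$, where
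$$
A=J^TE(\check X_1^T\Delta_1^2W_1^2V^{-1}\check X_1)J,\qquad B=J^TE(X_1^T\Delta_1^2W_1V^{-1}X_1)J.
$$
In place of (C6) they assume that $B$ is positive definite. That assumption permits a constant covariate, whose coefficient is not identified.

**Theorem 3.** *For one-sided trimming there are two models with $p=m=2$, both satisfying all the conditions of Pang and Xue (2010), with the following properties.*

*(i) In the first, Theorem 2 applies and $\Sigma/D^2\ge6$, whereas $A/B^2=3/2$.*

*(ii) In the second, no local solution exists.*

**Remark 3.** The link is refitted at every $\beta$, so the smoother absorbs part of the effect of changing $\beta$. This is why $D$ contains a centring, which $B$ lacks. For $m=1$ and an indicator $w$, we get $D=\Sigma=V^{-1}J^TE\{w(U)g'(U)^2{\rm cov}(X|U)\}J$, the classical matrix for semiparametric least squares.

## 4 Concluding remarks

Theorem 2 keeps the whole original bandwidth range, one bandwidth for $g$ and $g'$, a Lipschitz kernel and a discontinuous weight. Under (C1) it also keeps unbounded covariates with only four moments. Like the original statement, it concerns solutions near $\beta_0$. It makes no claim about the convergence of an algorithm.

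For one-sided trimming we do not cover designs whose residuals reach regions where $f$ tends to zero, such as independent normal covariates at each visit. In such regions an observation can be alone in its window, and the local linear system is then singular. Two-sided trimming covers these designs.

## Appendix

### A.1 Matrix form of the estimating function

We assume (C1). The changes for (C1′) are given in Section A.3. All $O_P$ and $o_P$ terms are uniform in $\beta\in{\cal B}_n$ and in all subscripts. A subscript 0 on a matrix means evaluation at $\beta_0$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

The *envelope* $\langle F\rangle$ of a vector or matrix $F(\beta)$ has entries $\sup_{{\cal B}_n}|F_{ab}(\beta)|$. Entrywise, $\langle F_1F_2\rangle\le\langle F_1\rangle\langle F_2\rangle$. Both norms are monotone on nonnegative matrices, so the usual norm inequalities for products hold for envelopes.

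Put $\delta=n^{-1/2}h^{-1}$ and $\rho=n^{-1/24}$. By (C5), for large $n$,
$$
n^{-1/3}\le h\le n^{-1/4}\le\delta,\qquad n^{1/8}\delta\le\rho,\qquad h^{-3/2}\sqrt{\log n}=o(\sqrt n).
$$

Label the $nm$ observations by $a,b$, and write $a\sim b$ if they belong to the same subject. Put $U_a^\beta=X_a^T\beta$ and $s_{ab}=(U_b^\beta-U_a^\beta)/h$. Call $a$ *large* if $\|X_a\|>n^{1/8}$. Call $a$ *active* if $U_a$ is within $\eta$ of ${\cal U}$, where $\eta>0$ is fixed so that (C1)(b) holds within $2\eta$ of ${\cal U}$. We use two groups of elementary facts.

*Moments.* By (C4) there are $O_P(\sqrt n)$ large labels, and their $\|X_a\|^2$ sum to $O_P(n^{3/4})$. Over any $O_P(nh)$ labels, $\sum\|X_a\|$ and $\sum\|X_a\|^2$ are $O_P(n\sqrt h)$ by Cauchy–Schwarz. Since $\max_a\|X_a\|=o_P(n^{1/4})$, we may assume $|U_a^\beta-U_a|\le n^{-1/4}$ for all $a$. If $a$ is not large, then $|U_a^\beta-U_a|\le c\rho h$.

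*Counts.* The empirical distribution function of $n$ independent, identically distributed points in $R$ or $R^2$ is uniformly within $O_P(n^{-1/2})$ of its mean (Kiefer and Wolfowitz, 1958). We apply this to each visit and each pair of visits. An interval of length $t\ge h$ within $2\eta$ of ${\cal U}$ thus contains $O_P(nt)$ of the $U_b$. Consequently each active $a$ has $|s_{ab}|\le2$ for $O_P(nh)$ labels $b$, and each $b$ has $|s_{ab}|\le2$ for $O_P(nh)$ active $a$.

For active $a$, the local linear estimates at $U_a^\beta$ are $\hat g=(SY)_a$ and $\hat g'=(LY)_a$, where
$$
\binom{S_{ab}}{hL_{ab}}=\frac{K(s_{ab})}{nh}\,\Gamma_a^{-1}\binom1{s_{ab}},\qquad
\Gamma_a=\frac1{nh}\sum_bK(s_{ab})\begin{pmatrix}1&s_{ab}\\ s_{ab}&s_{ab}^2\end{pmatrix}.
$$
Let $P=I-S$ on the active rows, and set the other rows of $S$, $L$ and $P$ to zero.

Fix a coordinate $x_a$ of $X_a$. Let $M$ be block diagonal with blocks ${\rm diag}_j(x_{ij})\,\Omega_i(\beta)$. By (C1)(a), $M_{aa'}=0$ unless $a$ and $a'$ are active. The corresponding coordinate of $\sum_iX_i^T\hat\Delta_i\Omega_i(Y_i-\hat G_i)$ is therefore
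$$
R(\beta)=(HY)^TPY,\qquad H=M^TL. \tag{A.1}
$$

Let $G$, $G^\beta$, $G'$ and $d$ be the vectors with entries $g(U_a)$, $g(U_a^\beta)$, $g'(U_a)$ and $g'(U_a)X_a^T(\beta-\beta_0)$. Then $Y=G+e$ and $\|\langle d\rangle\|=O_P(1)$. The vector $z=M_0^TG'$ lists the chosen coordinate of the $Z_a$, and $\|z\|=O_P(\sqrt n)$. We define $\bar z$ and $\tilde z$ from $\bar Z$ and $\tilde Z$ in the same way.

### A.2 Lemmas

The first three lemmas involve only the covariates.

**Lemma 1.** *For active $a$ there are $\xi_a=\xi_a(\beta)\ge1$, with $\delta\xi_a=O_P(\rho)$ and $\sum_a\xi_a^2=O_P(n)$, such that for each Lipschitz $\phi$ supported in $[-1,1]$,*
$$
\frac1{nh}\sum_b\phi(s_{ab})=f(U_a)\int\phi+O_P(\delta\xi_a). \tag{A.2}
$$
*Consequently*
$$
S_{ab}=\frac{K(s_{ab})}{nhf(U_a)}\{1+O_P(\delta\xi_a)\},\qquad
L_{ab}=\frac{K(s_{ab})}{nh^2\mu_2f(U_a)}\{s_{ab}+O_P(\delta\xi_a)\}. \tag{A.3}
$$

*Proof.* Let $\xi_a=1+(nh)^{-1}\sum\|X_b\|$, summed over the $b$ that are not large and have $|s_{ab}|\le2$. The counts give $\xi_a=O_P(n^{1/8})$. With Cauchy–Schwarz they also give $\sum_a(\xi_a-1)^2=O_P(1)\sum_b\|X_b\|^2=O_P(n)$.

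On the left of (A.2), replace every $U_b^\beta$ by $U_b$, keeping the centre $U_a^\beta$. This costs $O_P(\delta)$ for the large $b$ and $O(\delta\xi_a)$ for the others. Integration by parts and the bound on the empirical distribution function turn the result into $\int\phi(s)f(U_a^\beta+hs)\,ds+O_P(\delta)$. This integral is $f(U_a)\int\phi+O(n^{-1/4})$, which proves (A.2). Hence $\Gamma_a=f(U_a)\,{\rm diag}(1,\mu_2)+O_P(\delta\xi_a)$, and (A.3) follows. ∎

**Lemma 2.** *We have*
$$
\begin{aligned}
\|\langle P\rangle\|&=O_P(1),&\|\langle P-P_0\rangle\|&=O_P(\rho),\\
\|\langle H\rangle\|_F&=O_P(h^{-3/2}),&\|\langle H-H_0\rangle\|_F&=O_P(\rho h^{-3/2}),\\
\|\langle HG-z\rangle\|&=O_P(\rho\sqrt n),\quad&\|\langle PG+P_0d\rangle\|&=o_P(1).
\end{aligned}
$$

*Proof.* Define zero-one matrices $N$ and $N'$, supported on the active rows. Put $N_{ab}=1$ if $|U_a-U_b|\le2h$. Put $N'_{ab}=1$ if $a$ or $b$ is large and $|U_a-U_b|\le3n^{-1/4}$. When neither label is large, $s_{ab}$ varies by $O(\rho)$ over ${\cal B}_n$. So (A.3) gives, entrywise,
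$$
|S_0|+h|L_0|\le\frac{O_P(1)}{nh}N,\qquad
\langle S-S_0\rangle+h\langle L-L_0\rangle\le\frac{O_P(1)}{nh}(\rho N+N'). \tag{A.4}
$$
The row and column sums of $N$ are $O_P(nh)$, so $\|N\|=O_P(nh)$. The matrix $N'$ has $O_P(n^{1/2}n^{3/4})$ ones, so $\|N'\|=O_P(n^{5/8})=O_P(\rho nh)$. This proves the first line.

For a nonnegative matrix or vector $F$,
$$
\|\langle M\rangle^TF\|_F^2\le C\sum_a\|X_a\|^2\sum_bF_{ab}^2. \tag{A.5}
$$
For $F=N$ this is $O_P(n^2h)$. Row $a$ of $N'$ has $O_P(n^{3/4})$ ones if $a$ is large and $O_P(\sqrt n)$ otherwise. So for $F=N'$ it is $O_P(n^{3/2})=O_P(\rho^2n^2h)$.

Inequality (A.5) also holds for $M-M_0$, with the sum restricted to subjects having a large label or an index within $h$ of a jump of $w$. There are $O_P(nh)$ such subjects, so their $\|X_a\|^2$ sum to $O_P(n\sqrt h)=O_P(\rho^2n)$. The second line now follows from (A.4) and $H-H_0=M^T(L-L_0)+(M-M_0)^TL_0$.

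Local linear fitting reproduces straight lines. By Taylor's formula, for active $a$,
$$
(PG^\beta)_a=O_P(h^2),\qquad (LG^\beta)_a=g'(U_a^\beta)+O_P(h).
$$
Moreover,
$$
|\{L(G-G^\beta)\}_a|\le\frac{O_P(\delta)}{nh}\sum_{b:|s_{ab}|\le1}\|X_b\|=O_P(\delta n^{1/8}).
$$
Thus $(LG-G')_a=O_P(\rho)$. Apply (A.5) to $HG-z=M^T(LG-G')+(M-M_0)^TG'$ to get the fifth bound. Finally,
$$
PG+P_0d=PG^\beta+P(G-G^\beta+d)-(P-P_0)d,
$$
and $|(G-G^\beta+d)_a|\le C\|X_a\|^2/n$. The three envelopes have norms $O_P(\sqrt nh^2)$, $O_P(n^{-1/2})$ and $O_P(\rho)$. ∎

**Lemma 3.** $\|P_0^Tz-\tilde z\|=o_P(\sqrt n)$.

*Proof.* Since $z_a=0$ unless $U_a\in{\cal U}$, we have $P_0^Tz=z-S_0^Tz$. Put
$$
\hat z_b=\frac1n\sum_{a:U_a\in{\cal U}}K_h(U_b-U_a)\frac{z_a}{f(U_a)}.
$$
By (A.3) and $\|N\|=O_P(nh)$, we have $\|S_0^Tz-\hat z\|=O_P(\rho\sqrt n)$. It suffices to show that $E\{\hat z_b-\bar z(U_b)\}^2\to0$.

The subject of $b$ contributes $O(1/(nh))$ to $\hat z_b$ in $L^2$. Given $U_b=u$, the other subjects contribute a sum of independent terms, with mean $(1-1/n)(K_h*\bar z)(u)$ and variance $O(1/(nh^2))$. The function $\bar z$ vanishes off ${\cal U}$ and lies in $L^2(R)$, so $K_h*\bar z\to\bar z$ in $L^2(R)$. As $f$ is bounded near ${\cal U}$, the claim follows. ∎

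The next lemma supplies the uniformity over $\beta$ for the terms containing $e$.

**Lemma 4.** *Let nonrandom vectors $v$ and matrices $\Lambda$ be indexed by a set of $k$ points, over which maxima and envelopes are taken. With $q=\max(2,\log k)$,*
$$
E\max|v^Te|^2\le Cq\|\langle v\rangle\|^2,\qquad
E\max|e^T\Lambda e-Ee^T\Lambda e|^2\le Cq^2\|\langle\Lambda\rangle\|_F^2,
$$
*where $C$ depends only on $m$ and $E\|e_1\|^4$.*

*Proof.* On $R^k$ let $\psi(x)=\|x\|_q^2$. By Hölder's inequality, its second derivative in direction $y$ is at most $2(q-1)\|y\|_q^2$ away from the origin. Hence
$$
\psi(x+y)\le\psi(x)+\nabla\psi(x)^Ty+(q-1)\psi(y).
$$
Also $\|x\|_\infty\le\|x\|_q\le3\|x\|_\infty$. For martingale differences $y_i\in R^k$ the gradient term has mean zero, so induction gives
$$
E\Big\|\sum_iy_i\Big\|_\infty^2\le9q\sum_iE\|y_i\|_\infty^2.
$$
Partition $v$ and $\Lambda$ by subjects. The choice $y_i=v_i^Te_i$ gives the first bound. For the second, take
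$$
y_i=e_i^T\Lambda_{ii}e_i-Ee_i^T\Lambda_{ii}e_i+e_i^T\sum_{l<i}(\Lambda_{il}+\Lambda_{li}^T)e_l.
$$
The inner sum is independent of $e_i$, and the first bound applies to each of its $m$ coordinates. Therefore $\sum_iE\|y_i\|_\infty^2\le Cq\|\langle\Lambda\rangle\|_F^2$. ∎

It remains to bound the conditional mean of the quadratic part of (A.1). This is the only place where (C1)(c) is used.

**Lemma 5.** *The quantity $\tau(\beta)=E(e^TH^TPe\,|\,X_1,\ldots,X_n)$ is $o_P(\sqrt n)$.*

*Proof.* Expanding the covariance of $(Le)_a$ and $(Pe)_{a'}$ gives
$$
\tau=\sum_{a\sim a'}M_{aa'}\Big\{\sum_{b\sim a}L_{ab}\,{\rm cov}(e_b,e_{a'})-(\sigma_\alpha^2+\sigma_\varepsilon^2)\sum_bL_{ab}S_{a'b}-\sigma_\alpha^2\sum_{b\sim b',\,b\ne b'}L_{ab}S_{a'b'}\Big\}. \tag{A.6}
$$
Only pairs with $(U_a^\beta,U_{a'}^\beta)\in{\cal U}_w\times{\cal U}$ contribute. By (A.3), each of the three inner sums is $O_P(1/(nh^2))$.

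Call such an $a$ *crowded* if $|s_{ab}|\le2$ for some other $b\sim a$. Then either its subject has a large label, or $U_a$ is within $h$ of ${\cal U}_w$ and $|U_a-U_b|\le3h$. By (C1)(c) there are $O_P(nh)$ crowded labels. They contribute $O_P(n\sqrt h/(nh^2))=O_P(h^{-3/2})$ to $\tau$.

For the other $a$, each inner sum is $O_P(\delta\xi_a/(nh^2))$:

- In the first, only $b=a$ remains, and $s_{aa}=0$ in (A.3).
- The second vanishes unless $a'=a$. In that case use (A.3), and then (A.2) with the odd function $\phi(s)=sK^2(s)$.
- In a nonzero term of the third, either $b$ or $b'$ is large, or $(U_b,U_{b'})$ lies in the square of side $4h$ centred at $(U_a^\beta,U_{a'}^\beta)$. By (C1)(c) and the bivariate count, there are $O_P(nh^2+\sqrt n)=O_P(\delta nh)$ such terms. Each is $O_P(1/(n^2h^3))$.

Since $\sum_a\|X_a\|\xi_a=O_P(n)$, these labels contribute $O_P(\delta h^{-2})=O_P(\sqrt n/(nh^3))$. ∎

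### A.3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Substituting $Y=G+e$ in (A.1) gives the identity
$$
R=z^TP_0(e-d)+\{(HG-z)^TPG+z^T(PG+P_0d)\}+v^Te+e^T\Lambda e,
$$
where
$$
v=P^T(HG-z)+(P-P_0)^Tz+H^TPG,\qquad\Lambda=H^TP.
$$
By Lemma 3, the first term is $\tilde z^T(e-d)+o_P(\sqrt n)$. Here we use the conditional variance for $e$ and Cauchy–Schwarz for $d$. By Lemma 2, $\|\langle PG\rangle\|=O_P(1)$, the term in braces is $o_P(\sqrt n)$, and
$$
\|\langle v\rangle\|=O_P(\rho\sqrt n+h^{-3/2}),\qquad\|\Lambda_0\|_F=O_P(h^{-3/2}),\qquad\|\langle\Lambda-\Lambda_0\rangle\|_F=O_P(\rho h^{-3/2}).
$$

Condition on the covariates. With probability tending to one, all $\Gamma_a^{-1}$ are bounded by a constant on ${\cal B}_n$ and $\max_a\|X_a\|\le n$. Then $S$ and $L$ are Lipschitz in $\beta$ with constant $n^{O(1)}$. The matrix $M$ is determined by the position of $\beta$ relative to $O(n)$ hyperplanes, so it takes $O(n^p)$ values.

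Partition ${\cal B}_n$ by the value of $M$ and by a grid of mesh $n^{-C}$, and choose one point in each piece. For large $C$, both $v$ and $\Lambda$ vary by at most $1/n$ in norm on a piece. Passing to the $n^{O(1)}$ chosen points therefore changes $v^Te$, $e^T\Lambda e$ and $\tau$ by $O_P(1)$.

Apply Lemma 4 on these points to $v$ and $\Lambda-\Lambda_0$, and with $k=1$ to $\Lambda_0$. We obtain
$$
v^Te=O_P\{(\rho\sqrt n+h^{-3/2})\sqrt{\log n}\},\qquad e^T\Lambda e-\tau=O_P\{h^{-3/2}(1+\rho\log n)\}.
$$
Both are $o_P(\sqrt n)$. Thus, without using (C1)(c),
$$
R(\beta)=\tilde z^T(e-d)+\tau(\beta)+o_P(\sqrt n). \tag{A.7}
$$
Lemma 5 removes $\tau$. Collecting the $p$ coordinates gives
$$
Q_n(\beta)=\frac1nJ_\beta^T\sum_i\tilde Z_i^T\{e_i-\Delta_iX_i(\beta-\beta_0)\}+o_P(n^{-1/2}).
$$
The theorem follows from the law of large numbers, since $J_\beta\to J$ and $\beta-\beta_0=J(\beta^{(r)}-\beta_0^{(r)})+O(1/n)$.

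Now assume (C1′) instead. Every label is active, none is large, and the left side of (A.2) equals $\int\phi(s)f(U_a+hs)\,ds+O_P(\delta)$. Lemma 1 therefore holds with $\xi_a=1$, except in the $O_P(nh)$ rows with $U_a$ within $h$ of an endpoint of ${\cal U}$. In those rows at least half the window lies in ${\cal U}$, so $\Gamma_a^{-1}$ is still bounded and varies by $O_P(\delta)$ over ${\cal B}_n$. Hence (A.4) and Lemma 2 hold. In Lemma 3 those rows add an error $O_P(\sqrt{nh})$, because $z$ has bounded entries. Lemma 5 uses the exact form of (A.3) only when $U_a^\beta\in{\cal U}_w$, away from the endpoints. The rest of the proof is unchanged. ∎

*Proof of Theorem 2.* Put $t_n=n^{-1}D^{-1}\sum_iJ^T\tilde Z_i^Te_i$. By the central limit theorem, $\sqrt n\,t_n$ converges in law to $N(0,D^{-1}\Sigma(D^{-1})^T)$. Theorem 1 holds for every $c$. Hence a root-$n$ consistent $\hat\beta$ satisfies (2.2) if and only if
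$$
\hat\beta^{(r)}-\beta_0^{(r)}=t_n+o_P(n^{-1/2}).
$$
This gives existence, and the delta method gives the limit. ∎

### A.4 Proof of Theorem 3

In both models take $\beta_0=(1,0)^T$, $g(u)=u$, $w=I_{[-1,1]}$ and $h=n^{-3/10}$. Let $K$ satisfy (C3), and let $\alpha_i$ and $\varepsilon_{ij}$ be standard normal. Then
$$
J=\binom01,\qquad V^{-1}=\frac13\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.
$$
Let $X_{ij}=(U_{ij},T_i)^T$, where $U_{i1}$ is uniform on $[-4,4]$ and independent of a pair $(T_i,\zeta_i)$ specified below. Put $\omega=(w(U_{11}),w(U_{12}))^T$.

*(i)* Let $U_{i2}=U_{i1}+\zeta_i$, where $\zeta_i$ has a continuously differentiable density supported in $[-1,1]$. Let $T_i$ be uniform on $\{0,2\}$ and independent of $\zeta_i$.

For $\beta$ near $\beta_0$, both index densities equal $1/(8\beta_1)$ near $[-2,2]$. Their joint density is continuously differentiable near $[-1,1]\times[-2,2]$, and the two indices differ by at most 1. Also $E(X_{ij}|U_{ij}=u)=(u,1)^T$. Since $E(\mathbf 1^TV^{-1}\omega)=1/6$, we get $A=1/6$ and $B=1/3$. Thus the conditions of Pang and Xue hold, and (C1) holds with ${\cal U}=[-2,2]$.

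Here $Z_1J=T_1V^{-1}\omega$. Hence $\tilde Z_1J=(T_1-1)V^{-1}\omega+\chi$, where $\chi$ is a function of $(U_{11},U_{12})$ with $E(\mathbf 1^T\chi)=0$. It follows that
$$
D=E(T_1\mathbf 1^T\tilde Z_1J)=\frac16,\qquad
\Sigma\ge E(\omega^TV^{-1}\omega)=\frac23E\max(\omega_1,\omega_2)\ge\frac16.
$$
Therefore $\Sigma/D^2\ge6$, while $A/B^2=3/2$.

*(ii)* Let $U_{i2}=U_{i1}+10+\zeta_i$, where $\zeta_i$ has density $|t|^{-9/10}/20$ on $[-1,1]$. Let $T_i={\rm sign}(\zeta_i)$.

For $\beta$ near $\beta_0$ the two indices have a joint density. Near ${\cal U}_w$, the first has constant positive density and the second has density zero. Also $E(X_{i1}|U_{i1}=u)=(u,0)^T$ and $B=1/12$. So the conditions of Pang and Xue hold. Conditions (C1)(a) and (b) hold with ${\cal U}=[-1,1]\cup[7.5,12.5]$, near which $f=1/8$. Hence (A.7) is valid.

The first coordinate of the estimating sum is $O_P(h^{-2})$, by (A.7) and the bound following (A.6). It enters $nQ_n$ with the factor $-\beta_2/\beta_1=O(n^{-1/2})$. Thus $nQ_n=\tau+O_P(\sqrt n)$, where $\tau$ is computed for the coordinate $x_{ij}=T_i$.

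No label is crowded. The proof of Lemma 5 covers every term of (A.6) except the third sum with $a=(i,1)$ and $a'=(i,2)$. Therefore
$$
\tau=\frac13\sum_{i,l}T_i\,w(U_{i1}^\beta)L_{(i,1),(l,1)}S_{(i,2),(l,2)}+o_P(\sqrt n).
$$
The covariates are bounded. So $\xi_a=O_P(1)$, each $s_{ab}$ varies by $O(\delta)$, and $w(U_{i1}^\beta)\ne w(U_{i1})$ for only $O_P(\sqrt n)$ subjects. Since $\delta h^{-2}=o(\sqrt n)$, (A.3) gives
$$
\tau=\frac{64\,\Psi_n}{3\mu_2h^2}+o_P(\sqrt n),\qquad
\Psi_n=\frac1{n^2h}\sum_{i\ne l}T_i\,w(U_{i1})\,t_{il}K(t_{il})K(t_{il}-y_{il}),
$$
where $t_{il}=(U_{l1}-U_{i1})/h$ and $y_{il}=(\zeta_i-\zeta_l)/h$.

The summands are bounded, and two of them are independent unless they share a subject. Hence ${\rm var}(\Psi_n)=O(\delta^2)$. Symmetry of $K$ gives $\int tK(t)K(t-y)\,dt=\tfrac12y(K*K)(y)$. Integrating over the first indices and symmetrizing in the two subjects, we find
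$$
E\Psi_n=\frac{1-1/n}{128}\,E\{(T_1-T_2)\,y_{12}\,(K*K)(y_{12})\}.
$$
The integrand is nonnegative. For a small fixed $\epsilon>0$, it is bounded below by a positive constant when $\zeta_1$ and $-\zeta_2$ lie in $[\epsilon h,2\epsilon h]$. That event has probability proportional to $h^{1/5}$, and $\delta=o(h^{1/5})$.

So, with probability tending to one, $\tau\ge C^{-1}h^{-9/5}=C^{-1}n^{0.54}$ throughout ${\cal B}_n$. Thus $\inf_{{\cal B}_n}\sqrt n\,Q_n\to\infty$ in probability for every $c$, and (2.2) is impossible. ∎
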